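\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\ensuremath{\zeta}}
\newcommand{\bm}{\ensuremath{\bar m}}
\newcommand{\eu}{\ensuremath{\mathrm{e}}}
\newcommand{\NLL}{\ensuremath{\mathcal{L}}}

\title{Graph Clustering with Surprise:\\ A Constant-Factor Approximation of the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The \emph{surprise} $S$ of a graph clustering is the fraction of all graphs with the same vertices and number of edges that have at least as many edges inside the clusters.
Fleck, Kappes and Wagner proved that minimizing it is $\mathcal{NP}$-hard.
We study the logarithm of the number of these graphs, which we call the \emph{residual}; it is the amount by which $-\ln S$ falls short of its natural ceiling.
We give a randomized polynomial time algorithm that approximates the minimum residual on every graph within a (large) absolute constant, and show that no polynomial time approximation scheme exists unless $\mathcal{P}=\mathcal{NP}$.
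The algorithm also approximates the minimum negative log-likelihood of the assortative planted partition model within a constant.
Finally, $-\ln S$ itself can be approximated within a constant factor on all graphs whose optimum is at least a fixed fraction of the ceiling.
\end{abstract}

\section{Introduction}
In \emph{graph clustering}, the vertices of a network are to be divided into groups that contain many edges and have few edges between them~\cite{fortunato}.
A common way to make this precise is to measure how far a clustering departs from what a random graph would show.
The best known measure of this kind is \emph{modularity}~\cite{ng}, which cannot be approximated within any constant factor unless $\mathcal{P}=\mathcal{NP}$~\cite{dlt}.

\emph{Surprise}~\cite{amm} instead uses the probability $S(\C)$ that a random graph fits the clustering $\C$ at least as well as the input does.
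Aldecoa and Mar\'{\i}n argue on the basis of benchmarks that optimizing it reveals the communities of a network~\cite{am11,am13}.
Fleck, Kappes and Wagner~\cite{fkw} pointed out that these experiments do not optimize the measure directly.
They showed that doing so is $\mathcal{NP}$-hard, and gave exact methods for trees and for small graphs.
A fast heuristic followed~\cite{tad}, but we know of no published algorithm with a worst-case guarantee on general graphs that runs in polynomial time.
This leaves a basic question open: if a graph has a highly surprising clustering, can a comparable one be found efficiently?

In this work, we answer this question in the affirmative.
For a graph with $m$ edges and $p$ vertex pairs, $-\ln S(\C)$ is at most the \emph{ceiling} $H:=\ln\binom{p}{m}$.
We call $R(\C):=H+\ln S(\C)$ the \emph{residual} and $\sigma(\C):=-\ln S(\C)/H=1-R(\C)/H$ the \emph{relative surprise} of $\C$.
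The measures $S$, $R$ and $\sigma$ have the same optimal clusterings.
Let $\sigma^*$ be the largest relative surprise of any clustering.
\begin{itemize}
\item Our main result is a randomized polynomial time algorithm that approximates the minimum residual within an absolute constant $c$ on all graphs (Theorem~\ref{thm:main}). In other words, if $\sigma^*=1-\varepsilon$, it achieves $1-c\varepsilon$, however $\varepsilon$ depends on the graph. It also yields a constant-factor approximation of the negative log-likelihood in the assortative planted partition model, with no assumption on how the input was generated.
\item The factor cannot be brought arbitrarily close to $1$ unless $\mathcal{P}=\mathcal{NP}$ (Theorem~\ref{thm:hard}). Our constant $c$ is very large, but on $n$-vertex graphs with maximum degree $n^{o(1)}$ and no isolated vertices, we achieve $1-4\varepsilon-o(1)$ deterministically (Theorem~\ref{thm:degree}).
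\item For every fixed $\tau>0$, $-\ln S$ can be approximated within a constant depending only on $\tau$ on all graphs with $\sigma^*\ge\tau$ (Theorem~\ref{thm:weak}). For comparison, the five test graphs solved in~\cite{fkw} have $\sigma^*$ between $1/4$ and $1/2$.
\end{itemize}

The closest earlier algorithms trade off the same two quantities as surprise does, namely the edges between clusters and the vertex pairs within them.
Bicriteria approximations for sum-of-squares partitioning and minimum contamination lose at least a logarithmic factor~\cite{acy,lt}.
If a cut edge costs $1$ and a missing edge inside a cluster costs $\lambda$, one obtains, up to scaling, the LambdaCC objective~\cite{vgw}.
It can be approximated within $5$ for $\lambda\ge1$~\cite{pm} and within $3+2\ln(1/\lambda)$ for $\lambda<1$~\cite{jkmm}, and its linear relaxation has integrality gap $\Omega(\log n)$~\cite{gvw}.
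Combined with Lemma~\ref{lem:residual} below, these algorithms give a factor of $O(\log n)$ for the residual.
We remove the logarithm by a tradeoff between running time and cluster size (Theorem~\ref{thm:weighted}), which also gives a constant factor for LambdaCC in randomized polynomial time whenever $\lambda=\Omega(1/\log n)$.

\vspace{2ex}
\noindent
\textbf{Notation.}
We follow~\cite{fkw}.
Throughout, $G=(V,E)$ is a simple, undirected and unweighted graph with $n$ vertices, $m$ edges, $p:=\binom n2$ vertex pairs and $\bm:=p-m$ non-edges.
We assume $0<m<p$, as otherwise all clusterings have the same surprise.
A clustering $\C$ is a partition of $V$.
It has $i_e(\C)$ intracluster edges, $i_p(\C)$ intracluster pairs, $a(\C):=m-i_e(\C)$ \emph{intercluster edges} and $b(\C):=i_p(\C)-i_e(\C)$ \emph{intracluster non-edges}; we drop $\C$ where no confusion can arise.
For $X\subseteq V$, $i_e(X)$ and $b(X)$ count the edges and non-edges inside $X$.
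For disjoint sets $X$ and $Y$, $m(X,Y)$ is the number of edges between them, and $\partial(X):=m(X,V\setminus X)$.
The set $\Gamma[v]$ consists of $v$ and its neighbors.
Weights on vertices are extended to sets by summation.

\section{Definition and Basic Properties}
Let $N(\C)$ be the number of graphs on $V$ with $m$ edges of which at least $i_e(\C)$ lie inside clusters of $\C$.
Then
$$N(\C)=\sum_{i=i_e}^{m}\binom{i_p}{i}\binom{p-i_p}{m-i},\qquad S(\C)=\frac{N(\C)}{\binom pm},\qquad R(\C)=\ln N(\C).$$
In the \emph{assortative planted partition model}, each intracluster pair is an edge with probability $\pi_1$ and each other pair with probability $\pi_0\le\pi_1$, all independently.
The negative log-likelihood of $\C$ under the best choice of these parameters is
$$\NLL(\C):=\min_{0\le\pi_0\le\pi_1\le1}-\ln\bigl(\pi_1^{m-a}(1-\pi_1)^{b}\,\pi_0^{a}(1-\pi_0)^{\bm-b}\bigr).$$

\noindent
\textbf{Basic Properties.}
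Let $g(x,y):=x\ln(1+y/x)+y\ln(1+x/y)$, with $g(x,0):=g(0,y):=0$.
This function is symmetric, continuous and homogeneous of degree one.
It is nondecreasing and concave in each argument, and hence
\begin{equation}\label{eq:g}
g(x,ty)\le t\,g(x,y)\ \text{ for } t\ge1,\qquad g(x,y)\le y+y\ln(1+x/y).
\end{equation}
Up to a constant factor, both $R$ and $\NLL$ split into one term for each kind of error.

\begin{lemma}\label{lem:residual}
Let $\C$ be a clustering and $\Phi(\C):=g(\bm,a)+g(m,b)$. Then,
\begin{enumerate}
\item[(i)] $\max\bigl\{\binom{\bm+a}{a},\binom{m+b}{b}\bigr\}\le N(\C)\le\binom{\bm+a}{a}\binom{m+b}{b}$,
\item[(ii)] $\Phi(\C)/4\le R(\C)\le\NLL(\C)\le\Phi(\C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): There are $\binom{\bm+a}{a}$ graphs with $m$ edges that contain all intracluster edges of $G$.
There are $\binom{m+b}{b}$ graphs with $m$ edges that use only intracluster pairs and intercluster edges of $G$.
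All of them are counted by $N(\C)$.
For the upper bound, write $N(\C)=\sum_j\binom{i_p}{b-j}\binom{p-i_p}{a-j}$, where $0\le j\le\min\{a,b\}$.
As $m+b=i_p+a$ and $\bm+a=(p-i_p)+b$, Vandermonde's identity gives $\sum_j\binom{i_p}{b-j}\le\binom{m+b}{b}$ and $\sum_j\binom{p-i_p}{a-j}\le\binom{\bm+a}{a}$.

(ii): The coefficient $\binom{x+y}{x}$ is at least $(1+y/x)^x$ and at least $(1+x/y)^y$, so its logarithm is at least $g(x,y)/2$.
With (i), this gives the first inequality.
If $\pi_0\le\pi_1$, each of the $N(\C)$ graphs is at least as likely as $G$.
Thus $G$ has probability at most $1/N(\C)$, which is the second inequality.

For the third, suppose first that $a/m+b/\bm<1$, i.e., $(m-a)(\bm-b)>ab$.
Then $\pi_1=i_e/i_p$ and $\pi_0=a/(p-i_p)$ are admissible and give $\NLL\le g(m-a,b)+g(\bm-b,a)\le\Phi$.
Otherwise, $\pi_0=\pi_1=m/p$ gives $\NLL\le g(m,\bm)$, while concavity yields $\Phi\ge(a/m+b/\bm)\,g(m,\bm)\ge g(m,\bm)$. \qed
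\end{proof}

For $-\ln S$, we will use the following estimate, in which a product is read as $0$ if its first factor is $0$.

\begin{lemma}\label{lem:urn}
Every clustering satisfies
$$\Bigl|-\ln S-i_e\ln\frac{p}{i_p}\Bigr|\le m\qquad\text{and}\qquad\Bigl|-\ln S-(\bm-b)\ln\frac{p}{p-i_p}\Bigr|\le\bm.$$
\end{lemma}
\begin{proof}
Draw the $m$ edges of a random graph one by one.
Any $i_e$ specified draws are all intracluster pairs with probability $\pi=\binom{i_p}{i_e}/\binom{p}{i_e}$, so $\pi\le S\le2^m\pi$.
The first bound now follows from $(i_p/(\eu p))^{i_e}\le\pi\le(i_p/p)^{i_e}$.
The second is symmetric, since $S$ is also the probability that at least $\bm-b$ of the $\bm$ non-edges are intercluster pairs. \qed
\end{proof}

\vspace{2ex}
\noindent
\textbf{Bicriterial View.}
As observed in~\cite{fkw}, optimizing surprise is a bicriterial problem.
We will approach it through weighted sums of the two criteria.
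\begin{problem}[\textsc{Weighted Errors}]
Given a graph $G$ and a rational $\lambda>0$, find a clustering that minimizes $a+\lambda b$.
\end{problem}
We do not obtain a constant factor for this problem for all $\lambda$, but Lemma~\ref{lem:residual} shows that less is needed.
For $b\ge m$, the term $g(m,b)$ grows only like $m\ln(1+b/m)$, so we may exceed the optimal value of $b$ by a power of $1+b/m$.
Furthermore, an intercluster edge adds only $O(\log n)$ to $\Phi$.
Hence, whenever there is no such room in $b$, it suffices to consider $\lambda=\Omega(1/\log n)$.
Sect.~\ref{sec:approx} exploits both facts with a single algorithm.

\section{Complexity}\label{sec:complexity}
We first show that a constant factor is the best one can hope for.
The case $\lambda=1$ of \textsc{Weighted Errors} is known as \textsc{Cluster Editing}.
There is an $\varepsilon_0>0$ such that approximating it within $1+\varepsilon_0$ is $\mathcal{NP}$-hard~\cite{cgw}.
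The idea of the reduction is that, next to two large cliques, both kinds of error contribute almost equally to the residual.

\begin{theorem}\label{thm:hard}
There is an $\varepsilon>0$ such that it is $\mathcal{NP}$-hard to find a clustering whose residual is at most $1+\varepsilon$ times the minimum.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1]$ and an integer $t\ge3$ with $(1+\varepsilon)\frac{2t+1}{2t-4}\le1+\varepsilon_0$.
Let $G_0$ be an instance of \textsc{Cluster Editing} with $n_0$ vertices and optimum $k\le n_0^2$; we may assume that $n_0$ is large.
We obtain $G$ by adding two disjoint cliques with $M:=n_0^t$ vertices each.
Then $m,\bm\ge M^2-M$ and $p\le n_0^{2t+1}$.
The graph $G$ has a clustering with $a+b=k$, and by Lemma~\ref{lem:residual}(i), its residual is at most $k\ln p$.

Now let $\C$ satisfy $R(\C)\le(1+\varepsilon)k\ln p$.
As $\binom{x+y}{x}\ge2^{\min\{x,y\}}$, Lemma~\ref{lem:residual}(i) shows that $a$ and $b$ are in $O(n_0^2\log n_0)$, and thus $a+b\le n_0^3$.
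In particular, $i_p\ge m-a$ and $p-i_p\ge\bm-b$ are both at least $M^2/2$, and
$$N(\C)\ge\binom{i_p}{b}\binom{p-i_p}{a}\ge\Bigl(\frac{M^2}{2n_0^3}\Bigr)^{a+b}\ge n_0^{(2t-4)(a+b)}.$$
It follows that $a+b\le(1+\varepsilon_0)k$.
Restricting $\C$ to $G_0$ does not add errors. \qed
\end{proof}

\section{Approximate Solutions}\label{sec:approx}
In this section, we prove our main result.

\begin{theorem}\label{thm:main}
There are a constant $c$ and a randomized polynomial time algorithm that, for every graph $G$, returns with probability at least $1-n\eu^{-n}$ a clustering $\C'$ with
$$R(\C')\le c\cdot\min_\C R(\C)\qquad\text{and}\qquad\NLL(\C')\le c\cdot\min_\C\NLL(\C).$$
\end{theorem}

It will follow from a tradeoff for \textsc{Weighted Errors}.

\begin{theorem}\label{thm:weighted}
There are a constant $c_0\ge5$ and a randomized algorithm that, given $G$ and rationals $\lambda>0$ and $q\in(0,1]$, returns with probability at least $1-n\eu^{-n}$ a clustering $\C'$ with
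$$a(\C')+q^2\lambda\,b(\C')\le c_0\cdot\min_\C\bigl(a(\C)+\lambda\,b(\C)\bigr).$$
Its running time is $2^{O(q/\lambda)}$ times a polynomial in the input size.
\end{theorem}

For $\lambda\ge1$, we use the deterministic $5$-approximation for \textsc{Weighted Errors} of Puleo and Milenkovic~\cite{pm}.
Until the end of the proof of Theorem~\ref{thm:weighted}, we therefore assume $\lambda<1$.

\vspace{2ex}
\noindent
\textbf{Containers and Labelings.}
The algorithm builds a family of vertex sets, called \emph{containers}, that includes all singletons.
A \emph{labeling} assigns to each vertex a container that contains it, and it \emph{cuts} an edge if the endpoints get different labels.
Given a nonnegative cost for each possible assignment, the cost of a labeling is the number of cut edges plus the sum of the assignment costs.
Minimizing it is the uniform labeling problem, for which Kleinberg and Tardos~\cite{kt} give a deterministic polynomial time $2$-approximation.\footnote{Assignments to containers that do not contain the vertex are excluded by a prohibitive cost.}
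The vertices with equal labels form our clusters.

Thus, we only have to make sure that a cheap labeling \emph{exists}.
We will show this by dividing the clusters of an optimal solution into pieces that lie in small containers.
The algorithm never needs to know these pieces.

\vspace{2ex}
\noindent
\textbf{Containers from a Seed.}
We grow containers from a seed set $U$ by a diffusion in which every edge leading downhill carries as much flow as the height of its upper endpoint.
The construction is modeled on the weak inverse mean curvature flow~\cite{hi}, and its level structure resembles thin flows~\cite{ks}.
Flow-based diffusions were used for clustering by Wang et al.~\cite{crd}, under connectivity assumptions on the target set.
The following lemma holds for every target set $W$ that meets the seed.

\begin{lemma}\label{lem:chain}
Given a nonempty set $U\subseteq V$ and a rational $\alpha>0$, one can compute in polynomial time a chain $\mathcal{X}(U,\alpha)$ of at most $n$ vertex sets with the following property.
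For every $\theta\in(0,1)$ and every $W\subseteq V$ that meets $U$, there is an $X\in\mathcal{X}(U,\alpha)$ such that $T:=W\cap X$ is nonempty,
\begin{align}
m(T,W\setminus T)&\le\frac{\theta}{1-\theta}\bigl(\alpha|T|+m(T,V\setminus W)\bigr),\quad\text{and}\label{eq:carve}\\
|X|&\le|U|\cdot\left(\frac{\alpha|W|+\partial(W)}{(1-\theta)\,\alpha\,|U\cap W|}\right)^{1/\theta}.\label{eq:size}
\end{align}
\end{lemma}
\begin{proof}
We partition $V$ into levels $B_1,B_2,\dots$ with heights $h_1,h_2,\dots$.
Suppose that the first $i-1$ levels are known and that the set $V_i$ of remaining vertices is nonempty.
For $Z\subseteq V_i$, define its supply and its capacity by
$$z_i(Z):=\alpha|U\cap Z|+\sum_{l<i}h_l\,m(B_l,Z),\qquad c_i(Z):=\alpha|Z|+m(Z,V_i\setminus Z).$$
Let $B_i$ be a nonempty set that maximizes $z_i(Z)/c_i(Z)$, and let $h_i$ be the maximum.
The chain consists of the sets $X_i:=B_1\cup\dots\cup B_i$.
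We write $h(v):=h_i$ for $v\in B_i$.

For fixed $x\ge0$, minimizing $x\,c_i(Z)-z_i(Z)$ is a minimum cut problem, so $B_i$ can be found by binary search on $x$.
If $d$ is the denominator of $\alpha$, then $h_i\prod_{l\le i}\bigl(d\,c_l(B_l)\bigr)$ is an integer by induction.
Hence, all numbers have polynomial length.

\emph{Claim 1: $1\ge h_1\ge h_2\ge\dots\ge0$ and $h_i|X_i|\le|U|$.}

\emph{Proof of Claim 1:}
Clearly, $z_1\le c_1$.
For $Z\subseteq V_{i+1}$, we have
$$z_i(B_i)+z_i(Z)\le h_i\,c_i(B_i\cup Z)=h_i\bigl(c_i(B_i)-m(B_i,Z)+c_{i+1}(Z)\bigr).$$
As $z_i(B_i)=h_ic_i(B_i)$, this says that $z_{i+1}(Z)\le h_ic_{i+1}(Z)$, so $h_{i+1}\le h_i$.
If we add the equations $z_i(B_i)=h_ic_i(B_i)$ for all $i$, the edge terms cancel and $\sum_vh(v)=|U|$ remains.
This implies the bound on $|X_i|$.

Now fix $W$. Let $T_0:=\emptyset$, $h_0:=1$, $T_i:=W\cap X_i$, and $\omega(v):=\alpha+m(\{v\},V\setminus W)$ for $v\in W$.

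\emph{Claim 2: For all $i\ge0$,}
$$\alpha\,|U\cap(W\setminus T_i)|+h_i\,m(T_i,W\setminus T_i)\le\sum_{v\in W\setminus T_i}h(v)\,\omega(v).$$

\emph{Proof of Claim 2:}
Let $W_j:=W\cap B_j$.
Each edge counted by $c_j(W_j)$ either leaves $W$ or ends in some $W_l$ with $l>j$.
Therefore, $z_j(W_j)\le h_jc_j(W_j)$ implies
$$\alpha|U\cap W_j|+\sum_{l<j}h_l\,m(W_l,W_j)\le h_j\,\omega(W_j)+h_j\sum_{l>j}m(W_j,W_l).$$
We sum over all $j>i$.
Edges between two levels beyond $i$ contribute equally to both sides.
Each edge between $T_i$ and $W\setminus T_i$ contributes at least $h_i$ to the left side and nothing to the right side.
This proves the claim.

Choose $i\ge1$ such that $M:=h_i^\theta\,\omega(T_i)$ is maximum, and let $X:=X_i$.
For $x\in(0,1]$, the set $\{v\in W\mid h(v)\ge x\}$ is empty or equals some $T_j$ with $h_j\ge x$.
Its weight $\omega_x$ is thus at most $Mx^{-\theta}$.
Claim~2 with index $0$ yields
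$$0<\alpha|U\cap W|\le\int_0^1\omega_x\,dx\le\frac{M}{1-\theta}\le\frac{h_i^\theta\,\omega(W)}{1-\theta}.$$
Hence $T_i\neq\emptyset$ and $h_i>0$.
Since $\omega(W)=\alpha|W|+\partial(W)$ and $|X|\le|U|/h_i$, we obtain~(\ref{eq:size}).
Claim~2 with index $i$ yields
$$h_i\,m(T_i,W\setminus T_i)\le\int_0^{h_i}\bigl(\omega_x-\omega(T_i)\bigr)dx\le\frac{Mh_i^{1-\theta}}{1-\theta}-h_i\,\omega(T_i)=\frac{\theta}{1-\theta}\,h_i\,\omega(T_i),$$
which is~(\ref{eq:carve}). \qed
\end{proof}

\vspace{2ex}
\noindent
\textbf{Finding Seeds.}
With a single vertex as seed, (\ref{eq:size}) only bounds $|X|$ by a power of $|W|$ or worse, which is too weak for dense clusters.
We need seeds that already cover about a $q$-fraction of $W$.
They are found by the following \emph{growth process}.
It starts with $U:=\{v\}$ for a uniformly random vertex $v$.
Then, $n$ times in a row, it picks a uniformly random $u\in U$ and replaces $U$ by $U\cup\Gamma[u]$.
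All sets that occur are recorded.

We say that $W$ is \emph{$(\kappa,\alpha)$-linked} if every nonempty $T\subseteq W$ with $|T|\le|W|/2$ satisfies
\begin{equation}\label{eq:linked}
m(T,W\setminus T)\ge\kappa\,m(T,V\setminus W)+\alpha|T|.
\end{equation}
This is a variant of the boundary-linked expansion of Goranci et al.~\cite{grst}.

\begin{lemma}\label{lem:seed}
Let $\kappa\in(0,1]$ and $\alpha>0$, let $W$ be $(\kappa,\alpha)$-linked, and let $0<r\le|W|/2$.
With probability at least $n^{-2}\eu^{-2r/(\kappa\alpha)}$, the growth process records a set $U$ with $|U\cap W|\ge r$ and $|U|\le\frac2\kappa|U\cap W|$.
\end{lemma}
\begin{proof}
Call a nonempty set $U$ \emph{pure} if $\kappa|U\setminus W|\le|U\cap W|$.
A pure set satisfies the second requirement.
Let $U$ be pure, $T:=U\cap W$ and $|T|<r$.
Call $u\in T$ \emph{useful} if $y_u:=m(\{u\},W\setminus T)$ is larger than $\kappa\,m(\{u\},V\setminus W)$.
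Picking a useful vertex keeps $U$ pure and increases $|T|$ by $y_u\ge1$.
By~(\ref{eq:linked}),
$$\sum_{u\text{ useful}}y_u\ge m(T,W\setminus T)-\kappa\,m(T,V\setminus W)\ge\alpha|T|\ge\frac{\kappa\alpha}{2}|U|.$$
Let $\beta:=2/(\kappa\alpha)$.
We show by downward induction on $|T|$ that, starting from $U$, the process reaches $|U\cap W|\ge r$ by useful picks alone with probability at least $\frac1n\eu^{-\beta(r-|T|)}$.
This is clear if some useful $u$ has $|T|+y_u\ge r$.
Otherwise, by induction and $\eu^x\ge x$, the probability is at least
$$\frac1{|U|}\sum_{u\text{ useful}}\frac1n\,\eu^{-\beta(r-|T|-y_u)}\ge\frac1n\,\eu^{-\beta(r-|T|)}\cdot\frac{\beta}{|U|}\sum_{u\text{ useful}}y_u\ge\frac1n\,\eu^{-\beta(r-|T|)}.$$
At most $n$ useful picks are needed.
Finally, the first vertex lies in $W$ with probability at least $1/n$, in which case the first set is pure. \qed
\end{proof}

\vspace{2ex}
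\noindent
\textbf{Covering Arbitrary Sets.}
Let $\gamma(D):=\partial(D)+\lambda|D|^2$ for $D\subseteq V$, and let $\kappa_j:=2^{-8-\lfloor j/8\rfloor}$ for $j\ge0$.
We will use that $\sum_j\kappa_j=1/16$ and that $2^{-j}\kappa_j^{-8}$ is bounded.

The algorithm performs $n$ \emph{batches} of $n^33^{\lceil q/\lambda\rceil}$ independent runs of the growth process each.
It adds to the family of containers the chains $\mathcal{X}(U,\alpha)$ for all recorded sets $U$ and all values
$$\alpha=\kappa_j\,(k+\lambda s^2)/s\qquad\text{with integers } 0\le j\le\log_2n,\quad 0\le k\le m,\quad 1\le s\le n.$$

\begin{lemma}\label{lem:cover}
Fix any collection of pairwise disjoint nonempty vertex sets.
With probability at least $1-n\eu^{-n}$, each set $D$ in the collection has a labeling by containers of size $O(|D|/q^2)$ that cuts at most $3\gamma(D)$ edges inside $D$.
\end{lemma}
\begin{proof}
We label $D$ recursively, starting with $D$ itself at depth $0$.
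To process a set $Q$ at depth $j$, let $s:=|Q|$, $\kappa:=\kappa_j$ and $\alpha:=\kappa\gamma(Q)/s$.
We set $W:=Q$ and, as long as $|W|>s/2$, remove a nonempty set $T$ from $W$ by one of two steps.
\begin{itemize}
\item \emph{Split:} If $W$ is not $(\kappa,\alpha)$-linked, take a set $T$ with $|T|\le|W|/2$ that violates~(\ref{eq:linked}). It becomes a \emph{child} of $Q$.
\item \emph{Carve:} Otherwise, take a recorded set $U$ as in Lemma~\ref{lem:seed} with $r:=q\kappa^2|W|/2$. Apply Lemma~\ref{lem:chain} with $\theta=1/3$, and give the label $X$ to all vertices of $T=W\cap X$.
\end{itemize}
What is left of $W$ in the end is a child as well, unless it is empty.
The children are processed at depth $j+1$.
They have at most $s/2$ vertices, so sets at depth $j$ have at most $2^{-j}|D|$ vertices, and every vertex is eventually labeled.

\emph{Claim 1: All required seeds exist with probability at least $1-n\eu^{-n}$.}

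\emph{Proof of Claim 1:}
Over the whole collection, there are at most $n$ carving steps.
Let the $l$-th one use only batch $l$, and let all choices be made by fixed rules.
Then the set $W$ in this step depends only on earlier batches.
Since $\alpha\ge\kappa\lambda s$, we have $2r/(\kappa\alpha)\le q/\lambda$.
By Lemma~\ref{lem:seed}, batch $l$ fails with probability at most $\eu^{-n}$.

\emph{Claim 2: If processing $Q$ cuts $\chi$ edges, not counting the recursion, then
$\chi+\sum_{Q'}\gamma(Q')\le(1+15\kappa)\,\gamma(Q)$, where $Q'$ ranges over the children of $Q$.}

\emph{Proof of Claim 2:}
For step $t$, let $x_t:=m(T,W\setminus T)$ and $o_t:=m(T,V\setminus W)$.
A split has $x_t\le\kappa o_t+\alpha|T|$, and a carve has $2x_t\le o_t+\alpha|T|$ by~(\ref{eq:carve}).
In both cases, $\partial(W)$ changes by $x_t-o_t\le\alpha|T|-o_t/2$.
At any time, summing over the steps so far, we thus have
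\begin{equation}\label{eq:boundary}
\partial(W)+\frac12\sum_to_t\le\partial(Q)+\alpha s\le2\gamma(Q).
\end{equation}
A child created by a split has boundary $x_t+o_t$, the final set $W$ has boundary $\partial(Q)+\sum_t(x_t-o_t)$, and $\chi\le\sum_tx_t$.
Hence,
\begin{align*}
\chi+\sum_{Q'}\partial(Q')&\le\partial(Q)+\sum_{\text{splits}}3x_t+\sum_{\text{carves}}(2x_t-o_t)\\
&\le\partial(Q)+3\kappa\sum_to_t+3\alpha s\le\partial(Q)+15\kappa\gamma(Q).
\end{align*}
The claim follows, since $\sum_{Q'}|Q'|^2\le s^2$.

Applying Claim~2 depth by depth, the total number of edges cut inside $D$ is at most $\gamma(D)\prod_j(1+15\kappa_j)\le\eu^{15/16}\gamma(D)\le3\gamma(D)$.

It remains to bound the size of a container $X$ used at depth $j$.
By~(\ref{eq:boundary}), $\alpha|W|+\partial(W)\le3\gamma(Q)=3\alpha s/\kappa$.
With $u:=|U\cap W|\ge q\kappa^2s/4$, (\ref{eq:size}) gives
$$|X|\le\frac{2u}{\kappa}\Bigl(\frac{9s}{2\kappa u}\Bigr)^3=O\Bigl(\frac{s}{\kappa^8q^2}\Bigr)=O\Bigl(\frac{2^{-j}|D|}{\kappa_j^8\,q^2}\Bigr)=O\Bigl(\frac{|D|}{q^2}\Bigr).$$
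\qed
\end{proof}

\vspace{2ex}
\noindent
\textbf{Putting the Pieces Together.}
Lemma~\ref{lem:cover} pays for all vertex pairs of a set, whereas \textsc{Weighted Errors} only charges for non-edges.
This matters for clusters that are almost cliques.
We handle them by one minimum cut computation, in the spirit of the cut improvement method of Andersen and Lang~\cite{al}.

\begin{proof}[of Theorem~\ref{thm:weighted}]
For every $v\in V$ and $1\le s\le n$, we compute by a minimum cut a set $Y$ that minimizes $\partial(Y)+\lambda s\,|Y\triangle\Gamma[v]|$, and add it to the containers.
The cost of assigning $u$ to a container $X$ is $q^2\lambda\,|X\setminus\Gamma[u]|$.
Let $\C'$ be the clustering given by the algorithm of Kleinberg and Tardos.
Both endpoints of an intracluster non-edge lie in their common label, so $a(\C')+q^2\lambda b(\C')$ is at most the cost of the labeling.
The running time is as claimed.

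Let $\C$ be optimal for \textsc{Weighted Errors}.
We have to exhibit a labeling of cost $O(a(\C)+\lambda b(\C))$.
Consider a cluster $C\in\C$, and let $s:=|C|$ and $k_C:=\partial(C)+\lambda b(C)$.
As $\sum_{v\in C}|C\triangle\Gamma[v]|=\partial(C)+2b(C)$, some $v\in C$ satisfies
$$\partial(C)+\lambda s\,|C\triangle\Gamma[v]|\le(1+\lambda)\,\partial(C)+2\lambda b(C)\le2k_C.$$
The set $Y$ computed for $v$ and $s$ satisfies the same bound.
Thus $\partial(Y)\le2k_C$ and $\lambda s\,|Y\triangle C|\le4k_C$.

We give the label $Y$ to the vertices in $C\cap Y$.
This has assignment cost at most $\lambda\bigl(2b(C)+s|Y\setminus C|\bigr)\le6k_C$, and at most $2k_C$ edges join these vertices to the remainder $D:=C\setminus Y$.
We have $\partial(D)\le\partial(C)+\partial(Y)\le3k_C$ and $\lambda|D|^2\le4k_C$.
The remainders of all clusters are disjoint and do not depend on the random choices, so we can label them by Lemma~\ref{lem:cover}.
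For $D$, this cuts at most $21k_C$ edges and has assignment cost $q^2\lambda|D|\cdot O(|D|/q^2)=O(k_C)$.
Altogether, the cost is at most $a(\C)+O(\sum_Ck_C)$, and $\sum_Ck_C=2a(\C)+\lambda b(\C)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\ell:=\lceil2\ln(\eu p)\rceil$.
We compute the following candidates and return one with minimum $S$:
\begin{itemize}
\item the connected components of $G$,
\item a $5$-approximation for \textsc{Weighted Errors} with $\lambda=6m$,
\item the result of Theorem~\ref{thm:weighted} with $\lambda=A/B$ and $q=\min\{1,\lambda\ell\}$, for all integers $1\le A,B\le p$.
\end{itemize}
Since $q/\lambda\le\ell=O(\log n)$, this takes polynomial time.

Let $\C^*$ be a clustering with minimum residual, and denote its values by $a^*$, $b^*$ and $\Phi^*$.
By Lemma~\ref{lem:residual}(ii), $R$, $\NLL$ and $\Phi$ agree up to a factor of $4$ on every clustering.
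It therefore suffices to find a candidate with $\Phi=O(\Phi^*)$.
If $a^*=0$, the first candidate has $a=0$ and $b\le b^*$.
If $b^*=0$, the second has $a+6mb\le5a^*\le5m$, so $b=0$ and $\Phi\le5\Phi^*$ by~(\ref{eq:g}).

Now let $a^*,b^*\ge1$.
Consider $B:=b^*$ and $A:=\max\{a^*,\lfloor\Phi^*/\ln(\eu p)\rfloor\}$.
We have $A\le p$, because $\Phi^*\le2p\ln2$ and $p\ge3$.
By~(\ref{eq:g}), $g(\bm,y)\le y\ln(\eu p)$ for every integer $y\ge0$, and hence $g(\bm,A)\le\Phi^*$.
On the other hand, $A\ge1$ implies $A\ell\ge\Phi^*$, so
$$\lambda\ell\ge\frac{\Phi^*}{b^*}\ge\ln\Bigl(1+\frac m{b^*}\Bigr)\ge\frac{m}{m+b^*}.$$
Thus $1/q\le K:=1+b^*/m$.
As $a^*+\lambda b^*\le2A$, with probability at least $1-n\eu^{-n}$ the candidate for $A$ and $B$ has $a\le2c_0A$ and $b\le2c_0K^2b^*$.
By~(\ref{eq:g}), it then satisfies
$$\Phi\le2c_0\bigl(g(\bm,A)+g(m,K^2b^*)\bigr).$$
If $K\le2$, then $g(m,K^2b^*)\le4g(m,b^*)$.
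Otherwise,
$$g(m,K^2b^*)\le m+m\ln\bigl(1+K^2(K-1)\bigr)\le5m\ln K\le5g(m,b^*).$$
In both cases, $\Phi\le12c_0\Phi^*$. \qed
\end{proof}

\vspace{2ex}
\noindent
\textbf{Variants.}
We made no attempt to keep the constant in Theorem~\ref{thm:main} small, and in terms of relative surprise, the theorem is informative only if $\sigma^*$ is very close to $1$.
Two further results cover smaller values.
If all degrees are small, single vertices are good enough as seeds, and Lemma~\ref{lem:chain} gives an explicit factor.

\begin{theorem}\label{thm:degree}
If $G$ has maximum degree $\Delta$ and no isolated vertices, a clustering $\C'$ with
$$1-\sigma(\C')\le4\,(1-\sigma^*)+O\Bigl(\frac{\ln(\Delta\ln n)}{\ln n}\Bigr)$$
can be found in deterministic polynomial time.
\end{theorem}

If $\sigma^*$ is a small constant, most edges may run between the optimal clusters, and approximating the number of cut edges is of no use.
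A different argument shows that a constant relative surprise can still be reached, for all densities and degree distributions.

\begin{theorem}\label{thm:weak}
For every $\tau>0$, there are a $\tau'>0$ and a polynomial time algorithm that, for every graph with $\sigma^*\ge\tau$, returns a clustering $\C'$ with $\sigma(\C')\ge\tau'$.
In particular, on these graphs it approximates the maximum of $-\ln S$ within the factor $1/\tau'$.
\end{theorem}

The proofs are given in App.~\ref{app:degree} and App.~\ref{app:weak}.

\section{Conclusion}
Although optimizing surprise is $\mathcal{NP}$-hard, its residual can be approximated within a constant factor on every graph, and this is best possible up to the value of the constant unless $\mathcal{P}=\mathcal{NP}$.
The algorithm carries over to the negative log-likelihood of the assortative planted partition model.
Moreover, whenever some clustering attains a fixed fraction of the ceiling, a clustering attaining a smaller fixed fraction can be found efficiently.
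Our results give no constant factor for $-\ln S$ when $\sigma^*$ tends to zero, and the algorithms are not meant to compete with heuristics in speed.
It remains open to determine the best constant for the residual and to make Theorem~\ref{thm:main} deterministic.

\appendix

\section{Proof of Theorem~\ref{thm:degree}}\label{app:degree}
Let $\eta:=\ln(\Delta\ln n)/\ln n$.
We may assume that $\eta$ is small, as the statement is trivial otherwise.
For a clustering, define $\varphi,\delta\in[0,1]$ by $a=\varphi m$ and $\max\{i_p,n\}=n^{1+\delta}$.
From $n/2\le m\le\Delta n/2$, we get $H=(1\pm O(\eta))\,m\ln n$.
If $i_p<n$, replacing $i_p$ by $n$ changes $i_e\ln(p/i_p)$ by at most $i_p\ln(n/i_p)\le2m$.
Lemma~\ref{lem:urn} therefore gives
\begin{equation}\label{eq:sparse}
1-\sigma=\varphi+\delta-\varphi\delta\pm O(\eta).
\end{equation}

The algorithm sets $\alpha:=1/\lceil\ln n\rceil$ and uses as containers the singletons and the chains $\mathcal{X}(\{v\},\alpha)$ for all $v\in V$.
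For each $k\le n$, it computes a $2$-approximate labeling by the containers of size at most $k$, with all assignment costs equal to zero.
It returns the best of these clusterings.

Let $a$, $\varphi$ and $\delta$ now belong to an optimal clustering.
Since $\sum_C|C|^2\le3n^{1+\delta}$, the clusters with more than $s:=n^\delta\Delta\ln n$ vertices contain at most $3n/(\Delta\ln n)$ vertices in total.
We label these vertices by singletons, which cuts $O(n/\ln n)$ further edges.

For each other cluster $C$, we start with $W:=C$.
While $W\neq\emptyset$, we apply Lemma~\ref{lem:chain} with $\theta=1/4$ and $U=\{v\}$ for some $v\in W$, give the label $X$ to $T$, and remove $T$ from $W$.
By~(\ref{eq:size}),
$$|X|\le\Bigl(\tfrac43\,(1+\Delta/\alpha)\,s\Bigr)^4=n^{4\delta+O(\eta)}.$$
Let $\chi$ be the number of edges between different pieces of $C$.
The terms $m(T,V\setminus W)$ add up to $\partial(C)+\chi$, so (\ref{eq:carve}) gives $3\chi\le\alpha|C|+\partial(C)+\chi$.
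Hence $\chi\le(\partial(C)+\alpha|C|)/2$, and the whole labeling cuts at most $2a+O(n/\ln n)$ edges.

Consequently, one of the computed clusterings has parameters $\varphi'\le4\varphi+O(\eta)$ and $\delta'\le4\delta+O(\eta)$.
The function $x+y-xy$ is nondecreasing in both arguments on $[0,1]^2$.
If $\varphi,\delta\le1/4$, we thus have
$$\varphi'+\delta'-\varphi'\delta'\le4\varphi+4\delta-16\varphi\delta+O(\eta)\le4(\varphi+\delta-\varphi\delta)+O(\eta).$$
Otherwise, $4(\varphi+\delta-\varphi\delta)\ge1$, and the same bound holds trivially.
The theorem follows from~(\ref{eq:sparse}). \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}
We may assume that $1/\tau$ is an integer.
Let $\C$ be a clustering with $\sigma(\C)\ge\tau$, let $\rho:=m/p$, and let $\rho_0>0$ be sufficiently small in terms of $\tau$.
Hidden constants depend on $\tau$; in Cases~1 and~2, they do not depend on $\rho_0$.

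\vspace{1ex}
\emph{Case 1: $\rho\le\rho_0$.}
Let $L:=\ln(1/\rho)$, so that $mL\le H\le m(L+1)$.
By Lemma~\ref{lem:urn}, $i_e\ln(p/i_p)\ge\tau mL-m$.
The left side is at most $m\ln(p/i_p)$, and also at most $i_e\ln(p/i_e)\le i_eL+m$.
For $L\ge4/\tau$, it follows that
\begin{equation}\label{eq:weak}
i_e(\C)\ge\tau m/2\qquad\text{and}\qquad i_p(\C)\le\rho^{\tau/2}p.
\end{equation}
Let $\delta:=\rho^{\tau/16}$.
It suffices to find a clustering with $\Omega(m)$ intracluster edges whose non-singleton clusters have $O(\delta n)$ vertices.
Such a clustering has $i_p/p=O(\delta)$, and thus $\sigma=\Omega(1)$ by Lemma~\ref{lem:urn} if $\rho_0$ is small.

Let $d:=2m/n$ and $\mu(v):=\deg(v)+d$, so that $\mu(V)=4m$.
By~(\ref{eq:weak}), each non-singleton cluster $C$ of $\C$ has at most $2\delta^4n$ vertices.
Call it \emph{heavy} if $\mu(C)>\delta^2m$ and \emph{light} otherwise.
Call a vertex a \emph{hub} if its degree exceeds $d/\delta$.
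There are at most $\delta n$ hubs and at most $4/\delta^2$ heavy clusters.
The degrees of the non-hubs in heavy clusters add up to at most $4\delta^{-2}\cdot2\delta^4n\cdot d/\delta=16\delta m\le\tau m/8$.
Hence, if the heavy clusters contain at least $\tau m/4$ edges, the hubs span at least $\tau m/8$ edges.
Our first candidate, which consists of one cluster of all hubs and otherwise of singletons, then has the required properties.

Assume now that the light clusters contain at least $\tau m/4$ edges.
We adapt the random walk argument of Arora, Barak and Steurer~\cite{abs} (see also~\cite{kl}), measuring progress from the second step on so that the density takes the role of the size of the graph.
Let $w:=\frac12(\tau/16)^{64/\tau}$.

\emph{Claim: Given $W\subseteq V$ with $\mu(V\setminus W)\le\tau m/8$, one can find in polynomial time a nonempty $A\subseteq W$ with $i_e(A)\ge w^2\mu(A)/8$ and $|A|\le16\delta n/w^2$.}

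Our second candidate is obtained by removing such sets, starting from $W=V$, until the removed weight exceeds $\tau m/8$; the other vertices become singletons.
It has at least $w^2\tau m/64$ intracluster edges, so the claim settles Case~1.

\emph{Proof of the Claim:}
For functions on $W$, let $\langle f,f'\rangle:=\sum_u\mu(u)f(u)f'(u)$, $\|f\|^2:=\langle f,f\rangle$ and $\|f\|_1:=\sum_u\mu(u)|f(u)|$.
Let $(Pf)(u)$ be the sum of $f$ over the neighbors of $u$ in $W$, divided by $\mu(u)$.
The operator $P$ is self-adjoint, preserves nonnegativity, and increases neither norm.

At least $\tau m/8$ edges of light clusters lie inside $W$.
Thus, there is a nonempty $C\subseteq W$ with $\mu(C)\le\delta^2m$ and $\langle1_C,P1_C\rangle=2i_e(C)\ge\frac\tau{16}\mu(C)$.
Let $t=O(\log n)$ be the largest integer with $(\tau/16)^{2t}\ge\delta$.
By the spectral theorem and Jensen's inequality, $\|P^t1_C\|^2\ge\delta\mu(C)$.
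As $1_C/\mu(C)$ is a convex combination of the functions $1_{\{v\}}/\mu(v)$, there is a vertex $v$ for which $f_j:=P^j1_{\{v\}}/\mu(v)$ satisfies $\|f_t\|^2\ge\delta/\mu(C)\ge1/(\delta m)$.
On the other hand,
$$\|f_1\|^2\le\frac{\deg(v)}{d\,\mu(v)^2}\le\frac1{d^2}\le\frac1{\rho m}.$$
For small $\rho_0$, we have $t-1\ge\tau L/(64\ln(16/\tau))$.
Hence, some $1\le j<t$ satisfies $\|f_{j+1}\|^2/\|f_j\|^2\ge\rho^{1/(t-1)}\ge2w$.
For $y:=f_j+f_{j+1}$, we get
$$\|y\|_1\le2,\qquad\|y\|^2\ge\frac1{\delta m},\qquad\langle y,Py\rangle\ge2\|f_{j+1}\|^2\ge4w\|f_j\|^2\ge w\|y\|^2.$$
Consider the level sets $A_x:=\{u\in W\mid y(u)^2>x\}$, for which $\int_0^\infty\mu(A_x)\,dx=\|y\|^2$.
With sums ranging over the edges $\{u,u'\}$ inside $W$, the Cauchy--Schwarz inequality gives
$$\int_0^\infty i_e(A_x)\,dx=\sum\min\{y(u),y(u')\}^2\ge\frac{\bigl(\sum y(u)y(u')\bigr)^2}{\sum\max\{y(u),y(u')\}^2}\ge\frac{w^2}4\|y\|^2.$$
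Since $2i_e(A_x)\le\mu(A_x)\le2/\sqrt x$, the values of $x$ with $\sqrt x<w^2\|y\|^2/16$ contribute at most $w^2\|y\|^2/8$ to this integral.
Among the other values, one therefore has $A_x\ne\emptyset$ and $i_e(A_x)\ge w^2\mu(A_x)/8$.
It satisfies $\mu(A_x)\le32\delta m/w^2$, and thus $|A_x|\le\mu(A_x)/d\le16\delta n/w^2$.
We find such a set by trying all $v$, all $j<t$ and all level sets.

\vspace{1ex}
\emph{Case 2: $1-\rho\le\rho_0$.}
In the same way as~(\ref{eq:weak}), the second part of Lemma~\ref{lem:urn} yields $\bm-b\ge\tau\bm/2$ and $p-i_p\le(1-\rho)^{\tau/2}p$.
Let the largest cluster of $\C$ have $n-k$ vertices.
Every vertex is separated from at least $k$ others, so $kn\le2(p-i_p)$.
Each of the $\bm-b$ intercluster non-edges has an endpoint outside the largest cluster.
Hence, the $k$ vertices of smallest degree are incident to at least $\tau\bm/4$ non-edges.
We make them singletons and put all other vertices into one cluster, trying all values of $k$.
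For the right $k$, there are at most $kn\le2(1-\rho)^{\tau/2}p$ intercluster pairs, and Lemma~\ref{lem:urn} gives $\sigma=\Omega(1)$.

\vspace{1ex}
\emph{Case 3: $\rho_0<\rho<1-\rho_0$.}
Here $H=\Theta(p)$.
We may assume that $n$ is large, as graphs of bounded size can be solved exactly.
Call $i_e-\rho i_p$ the \emph{excess} of a clustering.
Bounding $S(\C)$ from below by its summand with index $i:=\max\{i_e,\lceil\rho i_p\rceil\}$ and using Stirling's formula, we get
$$\tau H\le-\ln S(\C)\le g(m,\bm)-g(i,i_p-i)-g(m-i,\bm-i_p+i)+O(\log p).$$
By homogeneity, the three $g$-terms cancel if $i$ is replaced by $\rho i_p$.
Dividing by $p$ and using that $g$ is uniformly continuous on $[0,1]^2$, we see that $i-\rho i_p=\Omega(p)$.
Thus, $\C$ has excess at least $\xi p$ for a constant $\xi>0$.

The excess is the sum of the weights $1-\rho$ for edges and $-\rho$ for non-edges over all intracluster pairs, and these weights add up to zero over all pairs.
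Merging the clusters of $\C$ at random into two groups therefore retains half of the excess in expectation.
The excess of a bipartition is a quadratic polynomial in $n$ binary variables whose coefficients of degree $l$ are in $O(n^{2-l})$.
For every fixed $\xi'>0$, such a polynomial can be maximized in polynomial time up to an additive error of $\xi'n^2$~\cite{akk}.
Hence, we can find a clustering $\C'$ with excess $x\ge\xi p/4$.
Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives $-\ln S(\C')\ge2x^2/m=\Omega(p)$, and so $\sigma(\C')=\Omega(1)$. \qed

\end{document}
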